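\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Ret}{Ret}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{A Short Convergence Proof for Inexact Newton Methods for
Generalized Equations on Riemannian Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Louzeiro, Silva, Yuan
and Zhang on the local linear convergence of inexact Newton methods for
metrically regular generalized equations on Riemannian manifolds. The next
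iterate is found by minimizing, over a compact set, the Newton residual plus a
multiple of the distance to the solution. No perturbation theorem, fixed point
theorem or variational principle is invoked, and no inner iteration is needed.
The same argument gives their quadratic and semi-local theorems. As an
application, the local results are extended to arbitrary retractions.

\medskip
\noindent\textbf{Key words:} generalized equation, inexact Newton method, metric
regularity, Riemannian manifold, exact penalty.

\noindent\textbf{AMS subject classification:} 49J53, 49M15, 65K05, 90C33.
\end{abstract}

\section{Introduction}\label{sec:intro}

Nonlinear equations, systems of inequalities, variational inequalities and
Karush--Kuhn--Tucker systems can all be written as generalized equations. On a
Riemannian manifold $\M$, such an equation has the form
\begin{equation}\label{eq:GE}
p\in\Omega,\qquad f(p)+F(p)\ni 0,
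\end{equation}
where $\Omega\subset\M$, $f\colon\M\to\R^m$ and
$F\colon\M\rightrightarrows\R^m$. Louzeiro, Silva, Yuan and Zhang \cite{LSYZ}
solve it by the inexact Newton method
\begin{equation}\label{eq:INM}
\bigl(f(p_k)+\D f(p_k)[\exp_{p_k}^{-1}p_{k+1}]+F(p_{k+1})\bigr)\cap R_k(p_k)
\neq\varnothing,\qquad k=0,1,\ldots,
\end{equation}
in which $R_k(p_k)\subset\R^m$ is the set of residuals tolerated at step $k$.
Their main result \cite[Theorem~3]{LSYZ} concerns a solution $\bar p$ at which
$f+F$ is metrically regular. If the residuals are small enough relative to the
distance from $\bar p$, then every point near $\bar p$ starts a sequence that
satisfies \eqref{eq:INM} and converges linearly to $\bar p$. They also give a
quadratic and a semi-local version \cite[Theorems~5 and~7]{LSYZ}.

The method comes from work in Banach spaces by Dontchev and Rockafellar
\cite{DR13} and by Cibulka, Dontchev and Geoffroy \cite{CDG}; see \cite{ANV} for
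an earlier Newton-type method for inclusions on manifolds. The difficulty is to
show that the subproblem has a solution close to $\bar p$. In \cite{DR13} this is
done with a double fixed point theorem. Cibulka, Fabian and Kruger
\cite[Section~5]{CFK} avoid that theorem: they first establish uniform regularity
of the linearized mappings and then apply a perturbation theorem for
semiregularity. The proof in \cite{LSYZ} transfers regularity twice, from $f+F$
to its linearization at $\bar p$, and from there to the linearization at the
current iterate. It uses two perturbation theorems adapted from \cite{DR14} and
five auxiliary results of Riemannian calculus.

We do not prove that any linearized mapping is regular. In terms of the Taylor
remainder
\begin{equation}\label{eq:rem}
e_p(q)\coloneqq f(q)-f(p)-\D f(p)[\exp_p^{-1}q],
\end{equation}
the subproblem at $p$ with residual $u$ is an inclusion for $f+F$ itself:
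\begin{equation}\label{eq:equiv}
u\in f(p)+\D f(p)[\exp_p^{-1}q]+F(q)
\quad\Longleftrightarrow\quad u+e_p(q)\in(f+F)(q).
\end{equation}
To solve it, we minimize
\[
\|u+e_p(q)-y\|+c\,d(q,\bar p)
\]
over the pairs $(q,y)$ in a compact part of the graph of $f+F$. If the first term
did not vanish at a minimizer, one use of the regularity inequality would produce
a better pair. The only fact needed about $e_p$, besides $e_p(p)=0$, is that its
Lipschitz constant is small. The complete proof of the main theorem consists of
Lemma~\ref{lem:rem}, Lemma~\ref{lem:min} and the choice of constants in
Theorem~\ref{teo:linear}.

The ingredients have a history. As a statement, Lemma~\ref{lem:min} is a
finite-dimensional form of known fixed point and coincidence theorems; see
Dontchev and Hager \cite{DH} and Arutyunov \cite{Ar}. Proving solvability by
improving every non-solution is the idea of the regularity criterion of Fabian
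and Preiss \cite{FP} and Ioffe \cite{Io}. That criterion is usually derived from
Ekeland's principle, and it gives the short proofs of perturbation theorems in
\cite{CFK,CR}. Hiriart-Urruty \cite{HU} observed that in finite dimensions
Ekeland's principle comes from minimizing a function penalized by a distance. Our
contribution is to apply such a minimization directly to \eqref{eq:equiv}, which
makes the criterion, the perturbation theorems and the transfers of regularity
unnecessary. Since compactness is used, the argument covers the whole setting of
\cite{LSYZ} but not the infinite-dimensional results of \cite{DR13,CDG,CFK}.

Section~\ref{sec:prelim} fixes the notation and estimates the remainder.
Section~\ref{sec:MR} contains the minimization argument. The linear, quadratic
and semi-local theorems are proved in Section~\ref{sec:conv}. Retractions are
treated in Section~\ref{sec:app}, and Section~\ref{sec:concl} closes the paper.

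\section{Preliminary}\label{sec:prelim}

As in \cite{LSYZ}, $\M$ is a connected, complete Riemannian manifold of finite
dimension $n\ge1$, with distance $d$. We write $\B_r(p)$ and $\B_r[p]$ for its
open and closed balls, with $\B_0[p]=\{p\}$, and $\mathbb{B}_r[x]$ for closed
balls in $\R^m$. All norms are denoted by $\|\cdot\|$. Our conventions are
$\inf\varnothing=\infty$, $\sup\varnothing=0$, $1/0=\infty$ and $1/\infty=0$.

Two standard facts are used \cite[Chapters~3 and~7]{doC}. First, closed balls are
compact and any two points are joined by a minimal geodesic (Hopf--Rinow).
Second, every sufficiently small ball about a given point is \emph{totally
normal}. For $p,q$ in such a ball, the minimal geodesic from $p$ to $q$ is
$t\mapsto\exp_p(t\exp_p^{-1}q)$, $t\in[0,1]$. The vector $\exp_p^{-1}q$ depends
smoothly on $(p,q)$, and
\begin{equation}\label{eq:log}
\exp_p^{-1}p=0_p,\qquad \D(\exp_p^{-1})(p)=\mathrm{id}.
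\end{equation}
In particular, $e_p(p)=0$.

We call $f$ \emph{continuously differentiable at $\bar p$} if it is
differentiable near $\bar p$ and $\D f$ is continuous at $\bar p$. We call $\D f$
\emph{$L$-Lipschitz continuous around $\bar p$} if, for some $\delta_L>0$,
\begin{equation}\label{eq:DLip}
\|\D f(q)P_{pq}-\D f(p)\|\le L\,d(p,q),\qquad p,q\in\B_{\delta_L}(\bar p),
\end{equation}
where $P_{pq}$ is parallel transport along the minimal geodesic from $p$ to $q$.

The mappings $R_k\colon\M\rightrightarrows\R^m$ have closed graphs and nonempty
values. The first assumption is stated in \cite{LSYZ}. The second is tacit there,
since \eqref{eq:INM} is impossible when $R_k(p_k)=\varnothing$. Both are needed
only locally, and neither is used in the one-step assertions below.

\begin{lemma}\label{lem:rem}
Let $f$ be continuously differentiable at $\bar p$, and let $\epsilon>0$. For all
sufficiently small $r>0$, the ball $\B_r(\bar p)$ is totally normal and $e_p$ is
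$\epsilon$-Lipschitz on $\B_r(\bar p)$ for every $p\in\B_r(\bar p)$.
\end{lemma}

\begin{proof}
In a chart, $\D e_p(q)=\D f(q)-\D f(p)\circ\D(\exp_p^{-1})(q)$ is a matrix
function of $(p,q)$ that is continuous at $(\bar p,\bar p)$, and it vanishes
there by \eqref{eq:log}. Hence, for small $r$, the ball $\B_{2r}(\bar p)$ is
totally normal and $\|\D e_p(q)\|\le\epsilon$ for all $p,q$ in it. A minimal
geodesic between two points of $\B_r(\bar p)$ has length less than $2r$, so it
stays in $\B_{2r}(\bar p)$. Apply the mean value inequality to $e_p$ along this
geodesic.
\end{proof}

\section{Metric Regularity and a Minimization Lemma}\label{sec:MR}

The notion of metric regularity below is that of \cite[Definition~2]{LSYZ}.

\begin{definition}\label{def:MR}
Let $W\subset\M$ and $V\subset\R^m$ be closed balls, and let $\kappa>0$. A
mapping $\Phi\colon\M\rightrightarrows\R^m$ is \emph{$\kappa$-regular on
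$W\times V$} if $\gph\Phi\cap(W\times V)$ is closed and
\begin{equation}\label{eq:MR}
d(q,\Phi^{-1}(x))\le\kappa\,d(x,\Phi(q)),\qquad (q,x)\in W\times V.
\end{equation}
For $\bar x\in\Phi(\bar p)$, the modulus $\reg(\Phi;\bar p|\bar x)$ is the
infimum of those $\kappa$ for which $\Phi$ is $\kappa$-regular on
$\B_a[\bar p]\times\mathbb{B}_b[\bar x]$ for some $a,b>0$. When it is finite,
$\Phi$ is \emph{metrically regular at $\bar p$ for $\bar x$}.
\end{definition}

Regularity on $W\times V$ is inherited when $W$ is replaced by a closed ball
contained in it. The next lemma supplies every Newton step in this paper.

\begin{lemma}\label{lem:min}
Let $\Phi$ be $\kappa$-regular on $W\times V$, where $W=\B_\rho[z]$ and
$\rho\ge0$. Let $w\in\Phi(z)\cap V$, and let $g\colon W\to V$ be
$\epsilon$-Lipschitz. Suppose that $c>0$ satisfies
\[
c+\epsilon<1/\kappa\qquad\text{and}\qquad\|g(z)-w\|\le c\rho .
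\]
Then $g(q)\in\Phi(q)$ for some $q\in W$.
\end{lemma}

\begin{proof}
The set $K\coloneqq\gph\Phi\cap(W\times V)$ is compact and contains $(z,w)$. Let
$(q,y)$ be a minimizer over $K$ of the continuous function
\[
J(q,y)\coloneqq\|g(q)-y\|+c\,d(q,z).
\]
We claim that $y=g(q)$. If not, \eqref{eq:MR} with $x=g(q)$ provides a point $q'$
such that $g(q)\in\Phi(q')$ and $(c+\epsilon)\,d(q',q)<\|g(q)-y\|$. Then
\begin{equation}\label{eq:chain}
\epsilon\,d(q',q)+c\,d(q',z)\le(c+\epsilon)\,d(q',q)+c\,d(q,z)
<J(q,y)\le J(z,w)\le c\rho .
\end{equation}
Thus $q'\in W$, and so $(q',g(q))\in K$. But
$J(q',g(q))=\|g(q')-g(q)\|+c\,d(q',z)$ is at most the left-hand side of
\eqref{eq:chain}, hence less than $J(q,y)$. This contradicts minimality.
\end{proof}

\section{Convergence}\label{sec:conv}

We begin with the main theorem. It is \cite[Theorem~3]{LSYZ}, where the
conclusion is asserted for some $\theta\in(0,1)$.

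\begin{theorem}\label{teo:linear}
Let $\bar p$ solve \eqref{eq:GE}, and assume that:
\begin{enumerate}
\item[(i)] $f$ is continuously differentiable at $\bar p$, and
$\reg(f+F;\bar p|0)=\sigma$;
\item[(ii)] the residuals satisfy
\[
\ell\coloneqq\limsup_{p\to\bar p,\ p\ne\bar p}\ \frac{1}{d(p,\bar p)}\,
\sup_{k\ge0}\ \sup_{u\in R_k(p)}\|u\|<\frac1\sigma .
\]
\end{enumerate}
Then, for each $\theta\in(\sigma\ell,1)$, there is a totally normal ball
$\B_r(\bar p)$ with the following property. Whenever
$p\in\B_r(\bar p)\setminus\{\bar p\}$, $k\ge0$ and $u\in R_k(p)$, some
$q\in\B_r(\bar p)$ satisfies
\begin{equation}\label{eq:step}
f(p)+\D f(p)[\exp_p^{-1}q]+F(q)\ni u
\end{equation}
and $d(q,\bar p)\le\theta\,d(p,\bar p)$. In particular, every
$p_0\in\B_r(\bar p)$ starts a sequence that satisfies \eqref{eq:INM} and
converges linearly to $\bar p$.
\end{theorem}

\begin{proof}
Since $\ell/\theta<1/\sigma$, we can pick $c$ strictly between these numbers, and
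then $\epsilon>0$ with
\[
\ell+2\epsilon\le\theta c\qquad\text{and}\qquad c+\epsilon<1/\sigma .
\]
By (i), $f+F$ is $\kappa$-regular on $\B_a[\bar p]\times\mathbb{B}_b[0]$ for some
$a,b>0$ and some $\kappa<1/(c+\epsilon)$. Take a positive
$r\le\min\{a,\,b/(c+\epsilon)\}$ so small that Lemma~\ref{lem:rem} applies and,
by (ii), $\|u\|\le(\ell+\epsilon)\,d(p,\bar p)$ for all $p,k,u$ as in the
statement.

Fix such $p,k,u$, and put $g\coloneqq u+e_p$. This function is
$\epsilon$-Lipschitz on $\B_r(\bar p)$ and $g(p)=u$, so
\begin{equation}\label{eq:rho}
\rho\coloneqq\frac{\|g(\bar p)\|}{c}\le\frac{\|u\|+\epsilon\,d(p,\bar p)}{c}
\le\theta\,d(p,\bar p)<r .
\end{equation}
On $W\coloneqq\B_\rho[\bar p]$ we have $\|g\|\le c\rho+\epsilon\rho\le b$.
Lemma~\ref{lem:min}, with $\Phi=f+F$, $V=\mathbb{B}_b[0]$ and
$(z,w)=(\bar p,0)$, therefore gives a point $q$ with $d(q,\bar p)\le\rho$ and
$u+e_p(q)\in(f+F)(q)$. By \eqref{eq:equiv} and \eqref{eq:rho}, it has the
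required properties.

For the last assertion, repeat this step with any $u\in R_k(p_k)$ as long as
$p_k\ne\bar p$. If $p_k=\bar p$, take $p_{k+1}=\bar p$. This satisfies
\eqref{eq:INM} because $0\in R_k(\bar p)$: by (ii), elements of $R_k(p)$ tend to
$0$ as $p\to\bar p$, and $\gph R_k$ is closed.
\end{proof}

The threshold $\sigma\ell$ cannot be lowered. Indeed, for $\M=\R$,
$f(p)=p/\sigma$, $F\equiv\{0\}$ and $R_k(p)=\{\ell p\}$, the method is
$p_{k+1}=\sigma\ell\,p_k$. The first paragraph of the proof also says which radii
$r$ are admissible. The explicit radii in \cite[Theorems~4 and~6]{LSYZ} are
expressed through other constants, and we do not rederive them.

The quadratic theorem \cite[Theorem~5]{LSYZ} needs only a better bound on the
number $\rho$ in \eqref{eq:rho}. In \cite{LSYZ} the upper limit in (iii) below is
required to be less than $1/\sigma$, but finiteness is enough.

\begin{theorem}\label{teo:quad}
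Let $\bar p$ solve \eqref{eq:GE}, and assume that:
\begin{enumerate}
\item[(i)] $f$ is continuously differentiable at $\bar p$, and
$\reg(f+F;\bar p|0)=\sigma<\infty$;
\item[(ii)] $\D f$ satisfies \eqref{eq:DLip};
\item[(iii)] the residuals satisfy
\[
\limsup_{p\to\bar p,\ p\ne\bar p}\ \frac{1}{d^2(p,\bar p)}\,
\sup_{k\ge0}\ \sup_{u\in R_k(p)}\|u\|<\infty .
\]
\end{enumerate}
Then there are $C>0$ and a totally normal ball $\B_r(\bar p)$ such that, whenever
$p\in\B_r(\bar p)\setminus\{\bar p\}$, $k\ge0$ and $u\in R_k(p)$, some
$q\in\B_r(\bar p)$ satisfies \eqref{eq:step} and
$d(q,\bar p)\le C\,d^2(p,\bar p)$. Moreover, every $p_0\in\B_r(\bar p)$ starts a
sequence that satisfies \eqref{eq:INM} and converges quadratically to $\bar p$.
\end{theorem}

\begin{proof}
Let $\iota$ be a number larger than the upper limit in (iii). Since $\ell=0$, the
preceding proof applies with $\theta=1/2$. In it, take $r\le\delta_L$ so small
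that also $\|u\|\le\iota\,d^2(p,\bar p)$ for all $p,k,u$ as in the statement. Put
$v\coloneqq\exp_p^{-1}\bar p$ and $\gamma(t)\coloneqq\exp_p(tv)$, $t\in[0,1]$.
This geodesic stays in $\B_r(\bar p)$, and $\dot\gamma(t)=P_{p\gamma(t)}v$. So
\eqref{eq:DLip} gives
\[
\|e_p(\bar p)\|
=\Bigl\|\int_0^1\bigl(\D f(\gamma(t))P_{p\gamma(t)}-\D f(p)\bigr)[v]\,dt\Bigr\|
\le\frac L2\,d^2(p,\bar p).
\]
With $C\coloneqq(\iota+L/2)/c$, the point $q$ found above satisfies
\[
d(q,\bar p)\le\rho=\frac{\|u+e_p(\bar p)\|}{c}
\le\min\Bigl\{\tfrac12\,d(p,\bar p),\ C\,d^2(p,\bar p)\Bigr\}.
\]
The sequence is constructed as before.
\end{proof}

Lemma~\ref{lem:min} also gives semi-local convergence, if its ball is centered at
the current iterate. No solution is assumed to exist here.

\begin{theorem}\label{teo:semi}
Let $\B_\delta(p_0)\subset\Omega$ be a totally normal ball on which $f$ is
continuously differentiable, and let $y_0\in f(p_0)+F(p_0)$. Assume that, for
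positive constants $\sigma,a,b,\mu,\epsilon,\Theta$:
\begin{enumerate}
\item[(i)] the mapping $G$ that equals $f+F-e_{p_0}$ on $\B_\delta(p_0)$ and
$f+F$ elsewhere is $\sigma$-regular on $\B_a[p_0]\times\mathbb{B}_b[y_0]$;
\item[(ii)] for all $p,q\in\B_\delta(p_0)$ we have
$\|e_p(q)\|\le\epsilon\,d(p,q)$, and $e_p-e_{p_0}$ is $\mu$-Lipschitz on
$\B_\delta(p_0)$;
\item[(iii)] $0\in R_k(p)$ for all $k\ge0$ and $p\in\B_\delta(p_0)$;
\item[(iv)] $\mu+1/\Theta<1/\sigma$, $h\coloneqq\Theta\epsilon<1$, and
$s\coloneqq\Theta\|y_0\|/(1-h)$ satisfies
\[
s<\delta,\qquad s\le a,\qquad \|y_0\|+(\epsilon+\mu)s\le b .
\]
\end{enumerate}
Then $p_0$ starts a sequence in $\B_s[p_0]$ that satisfies \eqref{eq:INM} with
residual $0$ and converges to a solution $\bar p$ of \eqref{eq:GE}. Furthermore,
\[
d(p_{k+1},p_k)\le h^k\Theta\|y_0\|,\qquad d(p_k,\bar p)\le h^ks,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
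Put $V\coloneqq\mathbb{B}_b[y_0]$ and $\rho_k\coloneqq h^k\Theta\|y_0\|$, so that
$\sum_k\rho_k=s$. Writing $g_k\coloneqq e_{p_k}-e_{p_0}$, we construct $p_k$ and
$w_k$ such that
\begin{equation}\label{eq:ind}
d(p_k,p_0)\le\sum_{j<k}\rho_j,\qquad w_k\in G(p_k)\cap V,\qquad
\|g_k(p_k)-w_k\|\le\rho_k/\Theta .
\end{equation}
For $k=0$, take $w_0=y_0$. Given \eqref{eq:ind}, the ball
$W\coloneqq\B_{\rho_k}[p_k]$ lies in $\B_s[p_0]$. Since
$g_k(p_k)=-e_{p_0}(p_k)$, we have
$\|g_k-y_0\|\le\|y_0\|+\epsilon s+\mu s\le b$ on $W$. Lemma~\ref{lem:min}, with
$\Phi=G$, $(z,w)=(p_k,w_k)$, $c=1/\Theta$ and Lipschitz constant $\mu$, gives
$p_{k+1}\in W$ such that
\[
w_{k+1}\coloneqq g_k(p_{k+1})\in G(p_{k+1})\cap V .
\]
By \eqref{eq:equiv} and (iii), this is \eqref{eq:INM} with residual $0$. Also
$\|g_{k+1}(p_{k+1})-w_{k+1}\|=\|e_{p_k}(p_{k+1})\|\le\epsilon\rho_k
=\rho_{k+1}/\Theta$, which completes the induction.

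Since $d(p_{k+1},p_k)\le\rho_k$, the sequence has a limit $\bar p\in\B_s[p_0]$,
and $d(p_k,\bar p)\le h^ks$. By \eqref{eq:ind}, $w_k\to-e_{p_0}(\bar p)$. The
closedness included in (i) gives $-e_{p_0}(\bar p)\in G(\bar p)$, that is,
$0\in f(\bar p)+F(\bar p)$.
\end{proof}

Let us check that Theorem~\ref{teo:semi} contains \cite[Theorem~7]{LSYZ}. First,
our (i) and (ii) are conditions (i) and (v) there. Second, condition (iv) there
requires $\|x\|+\|y\|\le\iota\,d(p,q)$ for all $k\ge1$, all distinct
$p,q\in\B_\delta(p_0)$, and all $x\in R_k(p)$, $y\in R_{k-1}(q)$. Letting either
point tend to the other shows that every $R_k$ equals $\{0\}$ on the ball, so our
(iii) holds. Third, with $\hat\alpha\coloneqq\Theta(\epsilon+\iota)$, the
conditions imposed there on the positive constants $\alpha,\beta,\iota$ and on
$y_0$ imply
\begin{gather*}
\mu+1/\Theta<1/\sigma,\qquad h<\hat\alpha<1,\qquad
\Theta\beta\le\alpha\le a,\qquad \mu\alpha+2\beta\le b,\\
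\|y_0\|\le(1-\hat\alpha)\min\Bigl\{\beta,\ \frac{\delta}{\Theta(1+\iota)}\Bigr\}.
\end{gather*}
Hence $s<\delta$, $s\le\Theta\beta\le\alpha\le a$ and
$\|y_0\|+(\epsilon+\mu)s\le2\beta+\mu\alpha\le b$, which is our (iv). Finally,
the estimates asserted there follow from ours because $h<\hat\alpha$.

\section{Application}\label{sec:app}

A \emph{retraction} is a smooth map $(p,v)\mapsto\Ret_pv$ from the tangent bundle
to $\M$ with $\Ret_p0_p=p$ and $\D\Ret_p(0_p)=\mathrm{id}$; see \cite{AMS}.
Replacing the exponential map by a retraction is proposed in \cite{LSYZ} as future
work. For the local theorems it requires no new argument.

\begin{corollary}
Theorems~\ref{teo:linear} and~\ref{teo:quad} remain true if, in \eqref{eq:INM}
and \eqref{eq:step}, $\exp_p^{-1}$ is replaced by the local inverse
$\Ret_p^{-1}$ of a retraction near $0_p$.
\end{corollary}

\begin{proof}
By the inverse function theorem for $(p,v)\mapsto(p,\Ret_pv)$, the vector
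$\Ret_p^{-1}q$ is defined and smooth for $(p,q)$ near $(\bar p,\bar p)$, and it
satisfies \eqref{eq:log}. Nothing else about the term $\exp_p^{-1}q$ in
\eqref{eq:rem} was used in Lemma~\ref{lem:rem} or Theorem~\ref{teo:linear}.

The smooth map $\Ret_p^{-1}q-\exp_p^{-1}q$ vanishes at $q=p$, together with its
differential in $q$. By Taylor's formula it is $O(d^2(p,q))$, uniformly near
$(\bar p,\bar p)$. Thus $e_p(\bar p)$ changes by $O(d^2(p,\bar p))$, which
affects only the constants in Theorem~\ref{teo:quad}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The local convergence of \eqref{eq:INM} under metric regularity follows from two
elementary facts: the Taylor remainder has a small Lipschitz constant, and a
continuous function on a compact set attains its minimum. Writing the subproblem
as an inclusion for $f+F$ lets the regularity hypothesis be used exactly as it is
given. This proves the main theorem of \cite{LSYZ} under its original hypotheses,
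with the optimal threshold for the linear factor. The quadratic and semi-local
theorems follow from the same lemma.

\begin{thebibliography}{99}

\bibitem{AMS}
P.-A. Absil, R.~Mahony, and R.~Sepulchre.
\newblock {\em Optimization Algorithms on Matrix Manifolds}.
\newblock Princeton University Press, 2008.

\bibitem{ANV}
S.~Adly, H.~V. Ngai, and N.~V. Vu.
\newblock Newton-type method for solving generalized equations on Riemannian
manifolds.
\newblock {\em J. Convex Anal.}, 25(2):341--370, 2018.

\bibitem{Ar}
A.~V. Arutyunov.
\newblock Caristi's condition and existence of a minimum of a lower bounded
function in a metric space. Applications to the theory of coincidence points.
\newblock {\em Trudy Mat. Inst. Steklova}, 291:30--44, 2015.

\bibitem{CDG}
R.~Cibulka, A.~L. Dontchev, and M.~H. Geoffroy.
\newblock Inexact Newton methods and Dennis--Mor\'e theorems for nonsmooth
generalized equations.
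\newblock {\em SIAM J. Control Optim.}, 53(2):1003--1019, 2015.

\bibitem{CFK}
R.~Cibulka, M.~Fabian, and A.~Y. Kruger.
\newblock On semiregularity of mappings.
\newblock {\em J. Math. Anal. Appl.}, 473:811--836, 2019. arXiv:1711.04420.

\bibitem{CR}
R.~Cibulka and T.~Roubal.
\newblock A quest for simple and unified proofs in regularity theory:
perturbation stability.
\newblock {\em J. Convex Anal.}, 30(3):771--792, 2023.

\bibitem{doC}
M.~P. do~Carmo.
\newblock {\em Riemannian Geometry}.
\newblock Birkh\"auser, Boston, 1992.

\bibitem{DH}
A.~L. Dontchev and W.~W. Hager.
\newblock An inverse mapping theorem for set-valued maps.
\newblock {\em Proc. Amer. Math. Soc.}, 121:481--489, 1994.

\bibitem{DR13}
A.~L. Dontchev and R.~T. Rockafellar.
\newblock Convergence of inexact Newton methods for generalized equations.
\newblock {\em Math. Program.}, 139:115--137, 2013.

\bibitem{DR14}
A.~L. Dontchev and R.~T. Rockafellar.
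\newblock {\em Implicit Functions and Solution Mappings}.
\newblock Springer, New York, 2nd edition, 2014.

\bibitem{FP}
M.~Fabian and D.~Preiss.
\newblock A generalization of the interior mapping theorem of Clarke and
Pourciau.
\newblock {\em Comment. Math. Univ. Carolin.}, 28:311--324, 1987.

\bibitem{HU}
J.-B. Hiriart-Urruty.
\newblock A short proof of the variational principle for approximate solutions of
a minimization problem.
\newblock {\em Amer. Math. Monthly}, 90:206--207, 1983.

\bibitem{Io}
A.~D. Ioffe.
\newblock Metric regularity and subdifferential calculus.
\newblock {\em Russian Math. Surveys}, 55(3):501--558, 2000.

\bibitem{LSYZ}
M.~S. Louzeiro, G.~N. Silva, J.~Yuan, and D.~Zhang.
\newblock Inexact Newton methods for solving generalized equations on Riemannian
manifolds.
\newblock arXiv:2303.10554, 2023. Numbering refers to the version of September
2024.

\end{thebibliography}
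\end{document}
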